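\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\ts}{\mathsf{ts}}
\newcommand{\TS}{\mathsf{TS}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\REL}{\mathsf{REL}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Noise-Tolerant and Private Active Learning of Halfspaces\\ over Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balcan and Feldman showed that homogeneous halfspaces over isotropic log-concave distributions can be learned efficiently from active statistical queries, and hence from few labels in the presence of random classification noise. We extend their theorem to general halfspaces over arbitrary distributions.

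Suppose that some algorithm, given noiseless labels and unlimited time, can label a random pool of at least $1/\eps$ points with $\Lambda$ queries. We give a polynomial-time algorithm that reaches error $\eps$ under any noise rate $\eta<1/2$ with $\tilde O(d\Lambda^2\log(1/\gamma)/(1-2\eta)^2)$ labels, where $\gamma$ is a soft margin that may be exponentially small. Similar bounds hold in terms of the best reliable learner and in terms of the disagreement coefficient, and the latter has a version with no margin. For isotropic log-concave distributions $\Lambda$ can be replaced by a constant, which matches the best known bound up to logarithmic factors.

We also give an active statistical algorithm and a differentially-private algorithm in the same generality. The tolerance of the statistical algorithm is linear in $1/\Lambda$, and we show that this exponent is optimal.
\end{abstract}

\section{Introduction}
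In many learning problems unlabeled data is cheap and labels are expensive. An active learner draws a large pool of unlabeled points and chooses which of them to have labeled. For halfspaces in $\R^d$, this can reduce the number of labels needed for error $\eps$ from polynomial to logarithmic in $1/\eps$.

It is much harder to obtain such savings in polynomial time when the labels are noisy. Balcan and Feldman \cite{BF} did so for random classification noise (RCN), in which each label is flipped independently with probability $\eta<1/2$. They introduced active statistical queries and used them to learn homogeneous halfspaces over isotropic log-concave distributions from $\poly(d,\log(1/\eps),1/(1-2\eta))$ labels. Later work made the number of labels nearly optimal and allowed stronger noise \cite{YZ,ZSA,ZL}. To our knowledge, all polynomial-time algorithms in this line assume log-concavity or similar bounds on the density near the origin.

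On some distributions no learner can save labels \cite{Das}, so a guarantee for all distributions has to be a relative one. We ask whether an efficient learner with noisy labels can save labels whenever an inefficient learner with clean labels can.

\subsection{Our Results}
We give a positive answer for three standard measures of noiseless label complexity. Let $D$ be an unknown distribution on $\R^d$ and let $n\ge1/\eps$ be a pool size. Up to logarithmic factors, let $\Lambda$ be the smallest of the following quantities (Definition \ref{def:lambda} is the formal version).
\begin{enumerate}
\item[(a)] The optimal number of noiseless queries for labeling a random pool of $n$ points.
\item[(b)] $d$ times the label complexity of the best reliable learner with $n$ unlabeled points. A reliable learner never errs but may abstain on an $O(\eps)$ fraction of $D$.
\item[(c)] $d$ times the disagreement coefficient $\theta$ of the target.
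\item[(d)] The number $1$, if $D$ is isotropic log-concave and the target is homogeneous.
\end{enumerate}
Our main result (Theorem \ref{thm:main}) is a polynomial-time algorithm that, without knowing $\eta$, outputs a halfspace of error $\eps$ using
$$\tilde O\left(\frac{d\,\Lambda^2\log(1/\gamma)}{(1-2\eta)^2}\right)$$
noisy labels. It never asks twice for the label of a sampled point. Here $\gamma$ is a normalized margin that all but an inverse-polynomial fraction of $D$ exceeds. For points with $b$-bit coordinates we can always take $\log(1/\gamma)=O(d(b+\log d))$.

In case (d) the bound is $d/(1-2\eta)^2$ times logarithmic factors, as in the best previous result \cite{ZL}. In cases (a)--(c) we know of no earlier polynomial-time algorithm that tolerates RCN and whose label complexity is polynomial in $d$, $\Lambda$ and logarithms of the other parameters.

In case (c) the margin can be removed at the price of a larger polynomial (Theorem \ref{thm:nomargin}). For example, take a mixture of $k$ log-concave distributions with arbitrary means and covariances, and an affine target that leaves a $p$ fraction of each component on each side. Then $\poly(k,d,1/p,\log(1/\eps),1/(1-2\eta))$ labels suffice.

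We also extend the theorem of \cite{BF} in its query form. Theorem \ref{thm:sq} uses $O(d^3\log(1/\gamma))$ active statistical queries of tolerance $\Omega(1/(\Lambda d^{5/2}))$ and filter tolerance $\Omega(1/n)$, with filters built from unlabeled points. Theorem \ref{thm:lower} shows that the exponent of $\Lambda$ in the tolerance is optimal. Lower bounds for active statistical algorithms were asked for in \cite{BF}.

The algorithms replace the band around the current hypothesis with a filter that needs no assumption on the density. We label a fresh pool using the hypothesis, find a small subset whose labels force all the others, and query a random point of that subset. If the hypothesis errs anywhere on the pool, it errs on the subset. An error of $\eps$ under $D$ therefore becomes an error of $\Omega(1/\Lambda)$ under the filter. The filter changes with the hypothesis, so we combine it with learners that make progress on whichever distribution they are shown.

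\smallskip\noindent{\bf Differentially-private active learning:} The private simulation of \cite{BF} does not apply to algorithms that inspect unlabeled points. Ours inspect them in disjoint blocks, and each block contributes one example. This gives pure differential privacy for both points and labels, with label complexity polynomial in $d$, $\Lambda$ and $\log(1/\gamma)$ (Theorem \ref{thm:dp}).

\subsection{Additional Related Work}
Efficient active learners are known for Massart noise \cite{ABHU,YZ,ZSA,ZL} and for adversarial noise of rate $O(\eps)$ \cite{ABL}. These noise models allow patterns that ours does not. The distributions covered are log-concave, $s$-concave \cite{BZ}, or have two-dimensional marginals with densities bounded above and below near the origin \cite{ZL}. Noise-tolerant algorithms for general distributions \cite{BBL,Han1,BH,PZ} enumerate hypotheses or minimize empirical error, and are not known to be efficient for halfspaces.

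For noiseless labels the closest result is due to Gonen, Sabato and Shalev-Shwartz \cite{GSS}. They label a pool in polynomial time with $O(d\log(1/\gamma))$ times the optimal number of queries. Our case (a) has the same factor, squares the optimum, and tolerates RCN. Sharma \cite{Sha} recently studied, without regard to running time, when very large pools can replace membership queries.

Our methods draw on several sources. Testing a hypothesis on a teaching set is due to Heged\H{u}s \cite{Heg}. Hanneke \cite{Han2} applied this to random subsamples to tolerate noise, with an inefficient algorithm. The link between teaching sets and $\theta$ is from \cite{WHE}, and the reweighting in Lemma \ref{lem:rel} is from \cite{Cla,BG}. The ellipsoid method was used for learning from counterexamples in \cite{MT} and under RCN in \cite{Coh}. Section \ref{sec:rcn} uses the leaky ReLU loss \cite{Byl,DGT}, rescaled at each point as in \cite{DKTZ,CKST}, together with continuous exponential weights \cite{KV,HAK}.

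\smallskip\noindent{\bf Organization:} Section \ref{sec:model} gives the model and the filters. Section \ref{sec:sq} contains the statistical algorithm and the lower bound, and Section \ref{sec:rcn} proves the main theorem. Sections \ref{sec:nomargin} and \ref{sec:dp} treat the margin and privacy.

\section{Active Statistical Algorithms and Selectors}\label{sec:model}
Let $d\ge2$ and $\eps,\delta\in(0,1/2)$, and let $D$ be a distribution on $\R^d\setminus\{0\}$. For $v\in\R^d$, let $h_v(x)$ be the sign of the first nonzero entry of $(v\cdot x,x_1,\ldots,x_d)$. With this rule for ties, $h_v$ is odd and the set $\{h_v=1\}$ is closed under positive combinations. On any finite set, $h_v$ agrees with a halfspace that has no ties there. Affine halfspaces are handled by appending a coordinate equal to $1$.

The target is $h_w$ for a unit vector $w$ with $\pr_D[w\cdot x=0]=0$. A {\em mistake} of $v$ is a point where $h_v\ne h_w$, and $\err(v)$ is the probability of a mistake under $D$. We write
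$$\lambda=1-2\eta,\qquad \beta(\gamma)=\pr_D\left[|w\cdot x|\le\gamma\|x\|\right]\quad(0<\gamma\le1).$$
Suppose that points have $b$-bit integer coordinates. By Cramer's rule, the system $h_w(x)\,w'\cdot x\ge1$ over the support of $D$ has a solution of norm $2^{O(d(b+\log d))}$. Replacing $w$ by $w'/\|w'\|$ changes no label and gives $\beta(\gamma)=0$ with $\log(1/\gamma)=O(d(b+\log d))$.

The letters $c$ and $C$ denote positive absolute constants that may change between uses. Running times are also polynomial in the bit length of the points, since we solve linear programs. As is customary, we ignore rounding for continuous distributions.

An {\em active statistical query} (SQ) \cite{BF} consists of a filter $\chi:\R^d\to[0,1]$, a function $\phi(x,\ell)\in[-1,1]$ of a point and its label, a filter tolerance $\tau_0$ and a tolerance $\tau$. If $\E_D[\chi]\ge\tau_0$, the response is within $\tau$ of $\E_D[\chi(x)\phi(x,h_w(x))]/\E_D[\chi]$. Otherwise it is arbitrary. An algorithm that makes such queries and may also draw unlabeled points is called {\em label-statistical} in \cite{BF}.

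\subsection{Measures of label complexity}
Fix $v$. A finite sample $S$ {\em forces} $x$ if $h_v(x)x$ lies in the cone generated by $\{h_v(y)y:y\in S\}$. Let $\ts(v,S)$ be the size of a smallest subset of $S$ that forces every point of $S$. We call such a subset a {\em teaching set}.

\begin{lemma}\label{lem:force}
$S$ forces $x$ if and only if every $h_u$ that agrees with $h_v$ on $S$ also agrees with it on $x$. A teaching set can be found in polynomial time.
\end{lemma}
\begin{proof}
The forward direction holds because $\{h_u=1\}$ is closed under positive combinations. If $S$ does not force $x$, Farkas' lemma gives a linear function that is nonnegative on the cone and negative at $h_v(x)x$. Some linear function is strictly positive on all the generators, and adding a small multiple of it gives a $u$ that agrees with $v$ on $S$ but not on $x$.

The same function shows that the cone is pointed. A subset therefore generates it exactly when it has a generator on each extreme ray. We find a smallest one by deleting, one at a time, points that are forced by the remaining ones. Each test is a linear program.
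\end{proof}

We use the following three measures.
\begin{itemize}
\item $\OPT(S)$ is the least $q$ such that a deterministic adaptive strategy finds all labels of $S$ with $q$ noiseless queries, for every target halfspace \cite{Das,GSS}. Let $\OPT_D(n)=\E_{S\sim D^n}[\OPT(S)]$. The points queried when the target is $h_v$ force $S$, so $\ts(v,S)\le\OPT(S)$ for every $v$.
\item $\REL_D(n)$ is the least $q$ (infinite if there is none) for which a reliable learner \cite{RS} exists with $n$ unlabeled points and $q$ noiseless queries among them. For every target halfspace, its partial classifier must never be wrong and must abstain on expected mass at most $\eps/20$. It may know $D$. By Lemma \ref{lem:force}, it can predict only at points forced by its queries.
\item $\TS=\max_{1\le j\le1/\eps}\E_{S\sim D^j}[\ts(w,S)]$. This refers only to the actual target, and $\TS\ge1$.
\end{itemize}
The disagreement coefficient \cite{Han1} is $\theta=\max\{1,\sup_{r\ge\eps}D(R_r)/r\}$, where $R_r$ is the set of points that are mistakes of some $v$ with $\err(v)\le r$. The next lemma is proved in Appendix \ref{app:examples}.

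\begin{lemma}\label{lem:examples}
(i) $\TS=O(d\,\theta\log^2(2/\eps))$. (ii) Let $D$ be a mixture of $k$ log-concave densities, and let the target be an affine halfspace with at least a $p$ fraction of each component on each side. Then $\TS\le k\,d^{3/2}\,\poly(1/p)\log^3(2/\eps)$.
\end{lemma}

\begin{definition}\label{def:lambda}
Let $n\ge1/\eps$ be an integer. A number $\Lambda\ge1$ is a {\em label bound} for pool size $n$ if at least one of the following holds:
\begin{enumerate}
\item[(a)] $\Lambda\ge\OPT_D(n)$;
\item[(b)] $\Lambda\ge d\,\REL_D(n)\log_2(2\REL_D(n))$;
\item[(c)] $\Lambda\ge\TS\cdot\log_2(2/\eps)$;
\item[(d)] $D$ is isotropic log-concave.
\end{enumerate}
\end{definition}
Our algorithms receive $n$, $\Lambda$ and $\gamma$. They are not told which case holds.

\subsection{Selectors}
An {\em $m$-selector} is a randomized polynomial-time procedure that receives $v$ and $m$ independent points from $D$, and returns one of the points. Let $\mu_v$ be the distribution of that point, and let $e(v)$ be the probability that it is a mistake of $v$. The selector has {\em rate} $\rho$ if
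$$\err(v)>\eps/4\quad\Longrightarrow\quad e(v)\ge\rho .$$
By the union bound, every set $E$ satisfies
\begin{equation}\label{eq:smooth}
\mu_v(E)\le m\,D(E).
\end{equation}
We build one selector for each case of Definition \ref{def:lambda}. The first three use a consequence of Lemma \ref{lem:force}: a set that forces a mistake contains a mistake.

\begin{lemma}\label{lem:opt}
For $n\ge1/\eps$ there is an $n$-selector of rate $1/(25\,\OPT_D(n))$.
\end{lemma}
\begin{proof}
Return a uniformly random point of a teaching set of the pool $S$. If $\err(v)>\eps/4$, the event $E$ that $S$ contains a mistake has probability at least $1-e^{-1/4}>1/5$. By the Cauchy--Schwarz inequality,
$$e(v)\ge\E\left[\frac{\mathbf 1_E}{\ts(v,S)}\right]\ge\frac{\pr[E]^2}{\E[\ts(v,S)]}\ge\frac1{25\,\OPT_D(n)}.$$
\end{proof}

\begin{lemma}\label{lem:rel}
Given $q$ with $\REL_D(n)\le q\le n$, there is an $(n+\lceil1/\eps\rceil)$-selector of rate $\Omega(1/(dq\log(2q)))$.
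\end{lemma}
\begin{proof}
Split the pool into $S$ of size $n$ and $U$ of size $\lceil1/\eps\rceil$. Give each point of $S$ weight $1$, and repeat the following $Cq\log(2n)$ times. Draw a sample $F$ of $k=O(dq\log(2q))$ points from $S$ according to the weights. If $F$ forces $U$, return a uniformly random point of $F$. Otherwise use linear programming to find $h_u$ that agrees with $h_v$ on $F$ but not on all of $U$. Let $V=\{x\in S:h_u(x)\ne h_v(x)\}$. If $V$ has at most a $1/(3q)$ fraction of the weight, double the weights in $V$. If no iteration returns, return any point.

Let $F^*\subseteq S$ be the set queried by the reliable learner on pool $S$ with target $h_v$. The expected number of points of $U$ that $F^*$ does not force is at most $(2/\eps)(\eps/20)=1/10$. If $\err(v)>\eps/4$, then $U$ contains a mistake with probability at least $1/5$. So with probability at least $1/10$, $U$ contains a mistake and $F^*$ forces $U$. Assume this happens.

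Every set $V$ then meets $F^*$. After $j$ doublings, some point of $F^*$ has weight at least $2^{j/q}$ and the total weight is at most $ne^{j/(3q)}$. Hence $j\le3q\ln n$. By the VC bound \cite{BEHW}, each iteration returns or doubles with probability at least $1/2$. So with probability at least $1/2$ some iteration finds an $F$ that forces $U$. This $F$ contains a mistake, and therefore $e(v)\ge1/(20k)$.
\end{proof}

\begin{lemma}\label{lem:ts}
There is a $\lceil1/\eps\rceil$-selector of rate $1/(25\,\TS\log_2(2/\eps))$.
\end{lemma}
\begin{proof}
Choose $j$ uniformly among the powers of two in $[1,1/\eps]$. Let $S$ be the first $j$ points, and return a uniformly random point of a teaching set of $S$. Let $r=\err(v)>\eps/4$. It suffices to find one $j$ for which a mistake is returned with probability at least $1/(25\,\TS)$. If $r>1/4$, take $j=1$.

Otherwise take $j$ with $1/8<jr\le1/4$, so that $j<1/\eps$. The sample has exactly one mistake with probability $jr(1-r)^{j-1}\ge3/32$. Given this, the other points $S'$ are distributed as $D^{j-1}$ conditioned on an event of probability at least $3/4$. The conditional mean of $\ts(w,S')$ is thus at most $4\TS/3$. Also $\ts(v,S)\le\ts(v,S')+1=\ts(w,S')+1$. By Jensen's inequality, a mistake is returned with probability at least $\frac3{32}\cdot\frac1{4\TS/3+1}\ge\frac1{25\,\TS}$.
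\end{proof}

For the last case we need standard facts about isotropic log-concave $D$ \cite{LV2,KLT}. Its marginals are isotropic log-concave. One-dimensional marginals have density at most $1$. Two-dimensional marginals have density at most $Ce^{-c\|x\|}$, and at least $c$ when $\|x\|\le1/9$. Finally, $\pr_D[\|x\|>s\sqrt d]\le e^{1-s}$.

\begin{lemma}\label{lem:lc}
If $D$ is isotropic log-concave, there is a $\lceil1/\eps\rceil$-selector of rate $\Omega(1)$.
\end{lemma}
\begin{proof}
We may assume that $\|v\|=1$, since $h_0=h_{(1,0,\ldots,0)}$. Among $m=\lceil1/\eps\rceil$ points, return the one that minimizes $|v\cdot x|$. Let $\varphi$ be the angle between $v$ and $w$. The upper bound on planar densities gives $\err(v)\le C\varphi$, so $\err(v)>\eps/4$ implies $\varphi\ge c\eps$.

Let $a=1/(4m)$. In a plane containing $v$ and $w$, the mistakes include a sector of angle $\min(\varphi,a)$ adjacent to the line $v\cdot x=0$. Let $E$ be the set of points that project to the part of this sector within distance $1/9$ of the origin. Then $D(E)\ge c\eps$ and $|v\cdot x|\le a$ on $E$. A point of $E$ is returned whenever all other points have $|v\cdot x|>a$. Hence $e(v)\ge m\,D(E)(1-2a)^{m-1}=\Omega(1)$.
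\end{proof}

We now run one of the four selectors chosen at random. In Lemma \ref{lem:rel} we use the largest $q\le n$ with $dq\log_2(2q)\le\Lambda$, or $q=1$ if there is none.
\begin{corollary}\label{cor:selector}
If $\Lambda$ is a label bound for pool size $n$, there is an $m$-selector with $m=2n$ and rate $\rho=c/\Lambda$.
\end{corollary}
From now on $m$, $\rho$, $\mu_v$ and $e(v)$ refer to this selector.

\subsection{Simulating selectors by filters}
\begin{lemma}\label{lem:filter}
Given $v$, $\tau\in(0,1)$ and $\poly(m,1/\tau,\log(1/\delta))$ unlabeled points, we can build a polynomial-time computable filter $\chi$ with the following property. With probability at least $1-\delta$, the response to any active SQ $(\chi,\phi)$ with tolerance $\tau/2$ and filter tolerance $1/(2m)$ is within $\tau$ of $\E_{\mu_v}[\phi(x,h_w(x))]$.
\end{lemma}
\begin{proof}
A {\em context} consists of $m-1$ points from $D$, a uniformly random position and the coins of the selector. Let $\chi_v(x)$ be the probability that the selector chooses $x$ when $x$ is inserted into a random context. Then $\E_D[\chi_v]=1/m$, and $\mu_v$ has density $m\chi_v$ with respect to $D$.

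Let $\chi(x)$ be the fraction of $B$ independent contexts in which $x$ is chosen. The distance $\E_D|\chi-\chi_v|$ has mean at most $B^{-1/2}$, and each context affects it by at most $1/B$. By McDiarmid's inequality, $B=O((m/\tau)^2\log(1/\delta))$ makes it at most $\tau/(8m)$ with probability $1-\delta$. In that case $\E_D[\chi]\ge1/(2m)$, and the two filtered means of $\phi$ differ by at most $2m\E_D|\chi-\chi_v|\le\tau/4$.
\end{proof}

\section{Learning halfspaces with respect to arbitrary distributions}\label{sec:sq}
\subsection{Active statistical algorithm}
The algorithm maintains an ellipsoid $\{v+Au:\|u\|\le1\}$ that contains a small ball around $w$. Any nonnegative combination of signed mistakes of the center gives a cut. We restrict to one sign of one coordinate so that the combination does not cancel.

\begin{theorem}\label{thm:sq}
Let $\Lambda$ be a label bound for pool size $n$, and suppose that $\beta(\gamma)\le c/(n\Lambda d^2)$. There is a label-statistical algorithm (Algorithm \ref{alg:sq}) that, with probability at least $1-\delta$, outputs $v$ with $\err(v)\le\eps$. It makes $O(d^3\log(2/\gamma))$ active SQs of tolerance $\Omega(1/(\Lambda d^{5/2}))$ and filter tolerance $1/(4n)$. It runs in time $\poly(d,n,\Lambda,\log(1/(\gamma\delta)))$.
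\end{theorem}

\begin{algorithm}[ht]
\caption{{\tt ActiveLearnHS}: active SQ learning over an arbitrary distribution}\label{alg:sq}
\begin{algorithmic}[1]
\STATE Set $v=0$, $A=2I$ and $\tau=\rho/(100d^{5/2})$.
\FOR{$Cd^2\log(2/\gamma)$ rounds}
\STATE Let $\omega=\mathbf 1[\ell\ne h_v(x)]$ and $z=h_v(x)A^Tx/\|A^Tx\|$. Each mean below is taken over $x\sim\mu_v$ with $\ell=h_w(x)$, and is estimated to within $\tau$.
\STATE If the estimate of $\E[\omega]$ is at most $3\rho/4$, return $v$.
\STATE Choose $i\in[d]$ and $\sigma\in\{-1,1\}$ to maximize the estimate of $\E[\omega\max(\sigma z_i,0)]$.
\STATE Estimate each coordinate of $g=\E[\omega\,\mathbf 1[\sigma z_i>0]\,z]$ to obtain $\hat g$.
\STATE Replace $(v,A)$ by the smallest ellipsoid containing $\{v+Au:\|u\|\le1,\ \hat g\cdot u\le\|\hat g\|/(2d)\}$.
\ENDFOR
\RETURN $v$
\end{algorithmic}
\end{algorithm}

\begin{proof}
We obtain the estimates from Lemma \ref{lem:filter}, with a union bound over the rounds. Each round makes $3d+1$ queries. If line 4 returns $v$, then $e(v)<\rho$ and so $\err(v)\le\eps/4$. It remains to show that line 4 does return.

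Consider a round in which it does not, so that $\E[\omega]\ge\rho/2$. The $2d$ means in line 5 sum to $\E[\omega\|z\|_1]\ge\rho/2$. The chosen one equals $\sigma g_i$ and is at least $\rho/(4d)-2\tau\ge\rho/(5d)$. Since $\|\hat g-g\|\le\rho/(100d^2)$, we get $\|\hat g\|\ge\rho/(6d)$.

We claim that the ellipsoid always contains the ball of radius $\gamma$ around $w$. This holds initially. Suppose that it holds now, and let $w'=v+Au$ be in the ball, with $\|u\|\le1$. If $x$ is a mistake of $v$ and $|w\cdot x|>\gamma\|x\|$, then
$$h_v(x)\,w'\cdot x<0\le h_v(x)\,v\cdot x,$$
and so $u\cdot z<0$. By (\ref{eq:smooth}), the remaining mistakes have $\mu_v$-mass at most $m\beta(\gamma)\le\rho/(100d^2)$. Therefore
$$\hat g\cdot u\le g\cdot u+\|\hat g-g\|\le\frac{\rho}{50d^2}\le\frac{\|\hat g\|}{2d},$$
and $w'$ survives the cut.

Line 7 is the shallow cut of the ellipsoid method. The new ellipsoid has a closed form, and its volume is smaller by a factor $e^{-\Omega(1/d)}$ \cite[Ch.~3]{GLS}. The volume can fall by at most a factor $(2/\gamma)^d$ in total, so there are only $O(d^2\log(2/\gamma))$ cuts.
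\end{proof}

\subsection{A lower bound on the tolerance}
\begin{theorem}\label{thm:lower}
Let $L=\ln(1/\eps)$ and $d=\lceil CL^8\rceil$, and let $D$ be the standard Gaussian on $\R^d$. Consider a randomized algorithm that knows $D$ and makes at most $e^{L^2/2}$ active SQs, each of filter tolerance at least $e^{-L^2/2}$ and tolerance at least $C\eps\sqrt L$. For some affine target and some valid responses, it achieves error $\eps$ with probability $o(1)$ as $\eps\to0$.
\end{theorem}
The proof is in Appendix \ref{app:lower}. In this instance $\Lambda=n=\lceil1/\eps\rceil$ is a label bound, while $d$ and $\log(1/\gamma)$ are polylogarithmic in $1/\eps$. So for no constant $a<1$ can the tolerance in Theorem \ref{thm:sq} be improved to $\Lambda^{-a}/\poly(d,\log(n/\gamma))$. This holds even if we allow $\poly(n)$ queries and filter tolerance $1/\poly(n)$.

\section{Learning halfspaces with random classification noise}\label{sec:rcn}
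Theorem \ref{thm:sq} and the noisy simulation of \cite{BF} already give polynomial label complexity. To make it linear in $d\log(1/\gamma)$, we replace the ellipsoid by a log-concave density and update it after each label. The loss at a point $x$ is divided by the typical size of $|u\cdot x|$ under this density. The second moment of the loss is then bounded independently of $d$ and $\gamma$.

\subsection{Preliminaries}
We use two published results. By Borell's lemma \cite{Bor}, a real log-concave random variable $\xi$ of any mean, with $a=\E|\xi|>0$, satisfies $\pr[|\xi|\ge sa]\le2e^{-cs}$. Consequently
\begin{equation}\label{eq:borell}
\E\left[(1+\xi^2/a^2)\,e^{c|\xi|/a}\right]\le C .
\end{equation}
Second, let $F$ be convex and $K$-Lipschitz on the ball of radius $2$. The density proportional to $e^{-F}$ on this ball can be sampled to within total variation distance $\zeta$ in time $\poly(d,\log K,1/\zeta)$, given an oracle for $F$ \cite{LV1,LV2}.

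\subsection{Testing a guess of the noise rate}
Algorithm \ref{alg:run} takes a guess $\hat\lambda\in(0,1]$ for $\lambda$ and a confidence parameter $\delta'$. For a sufficiently small constant $c_1$, its parameters are
$$\Delta=\frac{\rho\hat\lambda}{100},\quad \kappa=c_1\Delta,\quad H=\frac{\ln(1/\delta')}{2\Delta},\quad Y_0=\frac{d\ln(2/\gamma)}{\kappa}+H+1,\quad T=\left\lceil\frac{16Y_0}{\Delta}\right\rceil,$$
and $k=\lceil CdT^2/\Delta^2\rceil$. A ratio with denominator zero is read as zero. Note that $|s_t|\le1$.

\begin{algorithm}[ht]
\caption{{\tt Run}$(\hat\lambda,\delta')$}\label{alg:run}
\begin{algorithmic}[1]
\STATE Let $\pi_1$ be uniform on the ball of radius $2$ around the origin.
\FOR{$t=1$ to $T$}
\STATE Draw $u_1,\ldots,u_k$ independently from $\pi_t$.
\STATE Set $v_t=\frac1k\sum_ju_j$, $N_t(x)=\frac1k\sum_j|u_j\cdot x|$ and $s_t(x)=v_t\cdot x/N_t(x)$.
\STATE Run the selector with $v_t$ on a fresh pool to get $x_t$, and request its label $\ell_t$.
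\STATE Set $G_t=\ell_ts_t(x_t)-\hat\lambda+\Delta$ and $f_t(u)=(\hat\lambda|u\cdot x_t|-\ell_t\,u\cdot x_t)/N_t(x_t)$.
\STATE Set $\pi_{t+1}=\pi_te^{-\kappa f_t}/Z_t$, where $Z_t=\E_{\pi_t}[e^{-\kappa f_t}]$.
\STATE If $G_1+\cdots+G_t\ge H$, stop with {\em success} and return $v_1,\ldots,v_t$.
\ENDFOR
\STATE Stop with {\em failure}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sound}
Except with probability $\delta'$, if the run succeeds in round $t$ then
$$\frac1t\sum_{i\le t}\lambda(1-e(v_i))\ge\hat\lambda(1-\rho/50).$$
This holds however the vectors $u_j$ are drawn.
\end{lemma}
\begin{proof}
Let $b_i=\lambda\E_{\mu_{v_i}}[h_w(x)s_i(x)]$. This is the mean of $\ell_is_i(x_i)$ given the earlier rounds and the vectors drawn in round $i$. On mistakes of $v_i$ we have $h_ws_i\le0$, so $b_i\le\lambda(1-e(v_i))$.

By Hoeffding's lemma, $\exp(2\Delta\sum_{i\le t}(\ell_is_i(x_i)-b_i)-2\Delta^2t)$ is a supermartingale. By the maximal inequality, except with probability $e^{-2\Delta H}=\delta'$ we have $\sum_{i\le t}(\ell_is_i(x_i)-b_i)\le H+\Delta t$ for all $t$. Success means that $\sum_{i\le t}\ell_is_i(x_i)\ge H+(\hat\lambda-\Delta)t$. Together these give $\sum_{i\le t}b_i\ge(\hat\lambda-2\Delta)t$.
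\end{proof}

\begin{lemma}\label{lem:complete}
The run can be implemented in time $\poly(d,m,T)$ so that, if $\hat\lambda\le\lambda$ and $\beta(\gamma)\le1/(8mT)$, it succeeds with probability at least $1/2$.
\end{lemma}
\begin{proof}
Each $f_t$ is convex, so each $\pi_t$ is log-concave. We first assume that line 3 samples exactly.

{\em Accuracy of the draws.} Let $a_t(x)=\E_{\pi_t}|u\cdot x|$. Call round $t$ {\em accurate} if, for all $x$,
$$|N_t(x)-a_t(x)|\le\Delta a_t(x)/16\quad\text{and}\quad\left|v_t\cdot x-\E\nolimits_{\pi_t}[u\cdot x]\right|\le\Delta a_t(x)/16 .$$
These conditions are invariant under linear changes of coordinates, so to bound their probability we may assume that $\E_{\pi_t}[uu^T]=I$. Then (\ref{eq:borell}) gives $a_t(x)\ge c\|x\|$. By symmetrization and contraction for Rademacher averages, the supremum of each left-hand side over unit $x$ has mean at most $4\sqrt{d/k}$. By Markov's inequality and the choice of $k$, a round is inaccurate with probability at most $1/(8T)$.

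In an accurate round, $\E_{\pi_t}[f_t]\ge\hat\lambda-\ell_ts_t(x_t)-\Delta/4$ and $|f_t(u)|\le4|u\cdot x_t|/a_t(x_t)$. Using $e^{-y}\le1-y+y^2e^{|y|}$ and (\ref{eq:borell}), for small enough $c_1$ we obtain
\begin{equation}\label{eq:Z}
\ln Z_t\le-\kappa\E\nolimits_{\pi_t}[f_t]+C\kappa^2\le\kappa(G_t-\Delta/2).
\end{equation}

{\em The potential.} Call round $t$ {\em regular} if it is accurate and $|w\cdot x_t|>\gamma\|x_t\|$. By (\ref{eq:smooth}), some executed round is irregular with probability at most $1/8+Tm\beta(\gamma)\le1/4$. Let $J$ be the largest $j$ such that rounds $1,\ldots,j$ are all executed and regular. Whether $t\le J$ is decided before $\ell_t$ is revealed.

Let $\nu$ be uniform on the ball of radius $\gamma$ around $w$, and let $\Phi_t=\mathrm{KL}(\nu\|\pi_t)\ge0$. Then $\Phi_1=d\ln(2/\gamma)$ and $\Phi_{t+1}=\Phi_t+\kappa\E_\nu[f_t]+\ln Z_t$. Define
$$Y_t=Y_0+\sum_{i\le\min(t,J)}\E\nolimits_\nu[f_i].$$
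Each $G_i$ is at most $1$, so $G_1+\cdots+G_j\le H+1$ for every executed round $j$. Summing (\ref{eq:Z}) up to $j=\min(t,J)$ gives
$$0\le\Phi_{j+1}/\kappa\le Y_t-j\Delta/2 .$$
In a regular round, $u\cdot x_t$ has the sign $h_w(x_t)$ for every $u$ in the support of $\nu$. The mean of $f_t(u)$ over the label is then $(\hat\lambda-\lambda)|u\cdot x_t|/N_t(x_t)\le0$. Thus $Y_t$ is a nonnegative supermartingale, and $\E[J]\Delta/2\le\E[Y_T]\le Y_0$. It follows that $\pr[J=T]\le1/8$. If $J<T$ and no executed round is irregular, the run has succeeded. This has probability at least $5/8$.

{\em Sampling.} In an accurate round $Z_t\le2$. Two applications of the Cauchy--Schwarz inequality and (\ref{eq:borell}) give, for every $x\neq 0$,
$$a_{t+1}(x)\ge\frac{a_t(x)^2}{2\E_{\pi_t}[|u\cdot x|e^{\kappa f_t}]}\ge\frac{a_t(x)^2}{2\sqrt{\E_{\pi_t}[(u\cdot x)^2]\,\E_{\pi_t}[e^{2\kappa f_t}]}}\ge c\,a_t(x).$$
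Also $a_1(x)\ge c\|x\|/\sqrt d$. So as long as all earlier rounds are accurate, $\ln\pi_t$ is $\sqrt d\,e^{O(T)}$-Lipschitz. Each $u_j$ can then be sampled to within total variation distance $1/(8kT)$ in polynomial time. We stop with failure if the sampler exceeds this time bound. A coupling with the exact run shows that the success probability drops by at most $1/8$.
\end{proof}

\subsection{Learning with unknown noise rate}
\begin{theorem}[Main theorem]\label{thm:main}
Let $\Lambda$ be a label bound for pool size $n$, let $\eta\in[0,1/2)$, and let
$$M=C\,\frac{d\,\Lambda^2\log(2/\gamma)}{(1-2\eta)^2}\,\log^3\frac{2\Lambda}{(1-2\eta)\delta}.$$
Suppose that $\beta(\gamma)\le1/(16nM)$. There is an active learning algorithm, which is not given $\eta$, with the following guarantee under RCN of rate $\eta$. With probability at least $1-\delta$, it requests at most $M$ labels, uses $\poly(n,M)$ time and unlabeled points, and outputs $v$ with $\err(v)\le\eps$.
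\end{theorem}
\begin{proof}
We perform a sequence of tests. The $j$th test takes a guess $\hat\lambda$ and calls {\tt Run}$(\hat\lambda,\delta_j/r_j)$ up to $r_j=\lceil\log_2(1/\delta_j)\rceil$ times, where $\delta_j=\delta/(8j^2)$. It passes if some run succeeds.

Test $\hat\lambda=1,1/2,1/4,\ldots$ until a guess passes. If this guess is not $1$, bisect between it and the preceding guess. Keep a lower end that passed and an upper end that did not, until their ratio is at most $1+\rho/50$. Let $\hat\lambda$ be the last guess that passed, and let $v_1,\ldots,v_t$ be the output of its successful run.

As long as every guess that is at most $\lambda$ passes, all guesses are at least $\lambda/2$ and there are $O(\log(2/(\rho\lambda)))$ tests. Each run then has $T=O((d\log(2/\gamma)+\log(r_j/\delta_j))/(\rho\lambda)^2)$, and these values sum to at most $M$. In particular, the margin condition of Lemma \ref{lem:complete} holds. So except with probability $\sum_j2\delta_j\le\delta/2$, every guess that is at most $\lambda$ passes and every successful run satisfies Lemma \ref{lem:sound}.

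On this event $\lambda\le(1+\rho/50)\hat\lambda$, and so
$$\frac1t\sum_{i\le t}(1-e(v_i))\ge\frac{1-\rho/50}{1+\rho/50}\ge1-\frac\rho{25}.$$
At least $24/25$ of the $v_i$ therefore have $e(v_i)<\rho$, and hence $\err(v_i)\le\eps/4$. Call these good.

Using unlabeled points, estimate all pairwise disagreement probabilities of the $v_i$ to within $\eps/8$, with confidence $1-\delta/2$. Output a vector whose estimated disagreement with more than half of the list is at most $5\eps/8$. Every good vector qualifies. Any vector that qualifies is within $3\eps/4$ of a good one, and so has error at most $\eps$.
\end{proof}

If $D$ is isotropic log-concave, then $\beta(\gamma)\le\pr[|w\cdot x|\le\gamma^{2/3}]+\pr[\|x\|>\gamma^{-1/3}]\le(d+2)\gamma^{2/3}$. We can take $\Lambda=1$ and $n=\lceil1/\eps\rceil$, which gives the following.
\begin{corollary}
Given $\eta_0<1/2$, homogeneous halfspaces over isotropic log-concave distributions can be learned in polynomial time under RCN of any rate $\eta\le\eta_0$ with
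$$O\left(\frac d{(1-2\eta)^2}\,\log\frac{d}{\eps\delta(1-2\eta_0)}\,\log^3\frac2{(1-2\eta)\delta}\right)$$
labels.
\end{corollary}

\section{Learning halfspaces without a margin}\label{sec:nomargin}
We use the passive learner of Diakonikolas, Kane and Tzamos \cite{DKT}. For any distribution and Massart noise of rate at most $\eta\in(0,1/2)$, it finds with high probability a hypothesis of misclassification error at most $\eta+\xi$. It uses $\poly(d,1/\xi)$ examples, and only its running time depends on their bit length. Under RCN of rate $\eta$, such a hypothesis disagrees with the target with probability at most $\xi/\lambda$. Repetition and validation raise the confidence to $1-\delta$ at a cost logarithmic in $1/\delta$.

An accurate hypothesis labels a small sample with no mistakes at all. We can then apply the noiseless inference rule of \cite{CAL} to that sample.

\begin{theorem}\label{thm:nomargin}
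Given $\eta\in(0,1/2)$ and $\Lambda\ge\TS$, halfspaces over any $D$ can be learned to error $\eps$ with probability $1-\delta$ under RCN of rate $\eta$, in polynomial time, with
$$\log(2/\eps)\cdot\poly\left(d,\Lambda,\frac1{1-2\eta},\log\frac{\log(2/\eps)}\delta\right)$$
labels. The output need not be a halfspace.
\end{theorem}
\begin{proof}
For $j=1,2,4,\ldots$ we build a classifier $f_j$ of error at most $1/(100j)$, and we stop when $j>1/\eps$. The passive learner gives $f_1$. Each probabilistic step below is given failure probability $\delta'=c\delta/\log(2/\eps)$.

Given $f_j$ with $j\le1/\eps$, draw $B=O(\log(1/\delta'))$ groups of $j-1$ unlabeled points. Each group generates a cone from its vectors $f_j(y)y$. The group {\em votes} $\ell$ at $x$ if its cone contains $\ell x$ and not $-\ell x$. If $f_j$ is correct on the whole group, the group votes correctly at the points it forces and abstains elsewhere.

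In a sample of $j$ points, a point not forced by the others belongs to every teaching set. By symmetry, $j-1$ correctly labeled points therefore leave expected mass at most $\Lambda/j$ unforced. Call a group good if $f_j$ is correct on it and it abstains on mass at most $100\Lambda/j$. A group is good with probability at least $0.98$, so we may assume that at least $0.9B$ groups are good.

Let $R$ be the set of points where no label receives more than $B/2$ votes. Membership in $R$ is decided by linear programming. Outside $R$ the winning label has a vote from a good group, so it is correct. At a point of $R$, at least $0.4B$ good groups abstain. Hence $D(R)\le250\Lambda/j$.

Let $f_{2j}$ use the winning label outside $R$. On $R$ it uses a passive hypothesis of error at most $1/(50000\Lambda)$ for $D$ conditioned on $R$. Its total error is at most $1/(200j)$. To obtain the $P$ examples that the passive learner needs, draw $O(j(P+\log(1/\delta')))$ points and request the labels of the first $P$ that lie in $R$. If fewer than $P$ do, we may assume that $D(R)\le1/(200j)$, and any prediction on $R$ suffices.
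\end{proof}

Lemma \ref{lem:examples} now gives the following at constant confidence.
\begin{corollary}
Given $\eta$ and a bound on $\theta$, halfspaces over any distribution can be learned under RCN in polynomial time with $\poly(d,\theta,\log(1/\eps),1/(1-2\eta))$ labels. For the mixtures of Lemma \ref{lem:examples}(ii), $\poly(k,d,1/p,\log(1/\eps),1/(1-2\eta))$ labels suffice.
\end{corollary}

\section{Differentially-private active learning}\label{sec:dp}
We use the model of \cite{BF}. The learner sees the points of a database of labeled records and pays for each label that it reads. Only the final hypothesis is released. The learner is $\alpha$-differentially private \cite{DMNS} if changing one record changes the probability of any set of outputs by at most a factor $e^\alpha$. As in \cite{BDMN,BF}, we answer queries with Laplace noise.

\begin{theorem}\label{thm:dp}
Given $\eta<1/2$, $\alpha>0$ and the parameters of Theorem \ref{thm:sq}, there is a polynomial-time $\alpha$-differentially-private learner that reads at most
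$$M'=\poly(d)\,\log(2/\gamma)\left(\frac{\Lambda^2}{(1-2\eta)^2}+\frac{\Lambda}{\alpha(1-2\eta)}\right)\log\frac{d\log(2/\gamma)}\delta$$
labels. Suppose that the assumptions of Theorem \ref{thm:sq} hold and that the database consists of $2nM'$ independent examples with RCN of rate $\eta$. Then the output has error at most $\eps$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Algorithm \ref{alg:sq} estimates at most $Q=O(d^3\log(2/\gamma))$ means. Each has the form $\E_{\mu_v}[\omega\,\varphi(x)]$ with $|\varphi|\le1$. With noisy labels, $(\omega-\eta)\varphi(x)/\lambda$ is an unbiased estimate of this mean and is at most $1/\lambda$ in absolute value.

Assign to each estimate, in advance, its own $k$ disjoint blocks of $m$ records. Run the selector on each block and read the label of the chosen record. Average the $k$ unbiased estimates, and add Laplace noise of scale $2/(\lambda k\alpha)$. For
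$$k=O\left(\left((\lambda\tau)^{-2}+(\alpha\lambda\tau)^{-1}\right)\log(Q/\delta)\right),$$
Hoeffding's inequality and the Laplace tail bound show that all $Q$ answers are within $\tau$ with probability at least $1-\delta$. Accuracy follows from the proof of Theorem \ref{thm:sq}, and at most $Qk$ labels are read.

For privacy, take any database and fix the coins of the selector. A record lies in at most one block. Given the earlier answers, changing the record changes one term of one average, and so changes that average by at most $2/(\lambda k)$. The sequence of answers is therefore $\alpha$-differentially private. The output is a function of this sequence.
\end{proof}

\section{Discussion}
For halfspaces, computational efficiency, tolerance to RCN and privacy together cost at most a polynomial in the noiseless label complexity, the dimension and $\log(1/\gamma)$. This supports the suggestion in \cite{BF} that active statistical algorithms are about as powerful as other efficient active learners, provided that they may inspect unlabeled points.

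Several questions remain. We compete with learners that label a pool exactly or predict reliably, and we make no claim about all PAC active learners. The margin is removed only in the bound that depends on the target. Theorem \ref{thm:lower} concerns statistical algorithms, so it does not rule out another efficient algorithm with label complexity linear in $\Lambda$. Finally, we do not know whether the filters can be built from statistical queries alone.

\appendix
\section{Proofs from Section \ref{sec:model}}\label{app:examples}
\begin{proof}[Proof of Lemma \ref{lem:examples}]
(i) Bounds of this kind appear in \cite{WHE}, and we include a proof for completeness. The points of $S$ that are not forced by their predecessors together force $S$. Let $r_i$ be the supremum of the errors of halfspaces consistent with the first $i$ points. By the VC bound, $\E[r_i]=O(d\log(i+1)/i)$ for $i\ge1$. By Lemma \ref{lem:force}, point $i+1$ is unforced only if it lies in $R_{r_i}$. This has probability at most $\theta(\eps+\E[r_i])$. Summing over $i<1/\eps$ gives the claim.

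(ii) The teaching size of a union is at most the sum of the teaching sizes of its parts. Conditioning on the number of points from each component shows that $\TS$ is at most the sum of its values for the components. These values are invariant under affine maps. By (i), it suffices to show that $\theta\le\poly(1/p)\sqrt d\log(2/\eps)$ for isotropic log-concave $D$. For homogeneous halfspaces this is due to \cite{BL}.

Let $f$ be the affine function, with unit normal, that defines the target. Let $g$ define a hypothesis of error at most $r$. Project to a plane containing both normals. Let $K=\sqrt{8/p}$, and let $G$ be the set of points of the plane with norm at most $K$ and marginal density at least $p/(4\pi K^2)$. The set $G$ is convex, and its complement has mass at most $2/K^2+p/4=p/2$. So its part on each side of the line $f=0$ has mass at least $p/2$, and hence area at least $cp$.

The inradius of a planar convex set is at least its area divided by its perimeter. Each part therefore contains a disc of radius $a=cp/K$. By convexity, $G$ contains a disc $Q$ of radius $a$ centered at a point $x_0$ with $f(x_0)=0$. The signs of $f$ and $g$ differ on a fraction at most $r'=r\cdot\poly(1/p)$ of the area of $Q$.

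If $r'$ exceeds a small constant, then $D(R_r)/r\le1/r\le\poly(1/p)$. Otherwise $g$ splits $Q$ almost evenly. After scaling $g$ to have a unit normal, we get $|g(x_0)|=O(ar')$, and the two normals differ by $O(r')$. Every mistake $x\in\R^d$ of $g$ then satisfies
$$|f(x)|\le|f(x)-g(x)|\le Cr'(\|x\|+K).$$
This condition does not depend on $g$. We have $\|x\|\le\sqrt d\ln(e/r)$ except with probability $r$, and $f(x)$ has density at most $1$. Hence $D(R_r)\le r+Cr'(\sqrt d\ln(e/r)+K)$, as required.
\end{proof}

\section{Proofs from Section \ref{sec:sq}}\label{app:lower}
We use nearly orthogonal biased Gaussian halfspaces. Diakonikolas, Kane and Ma \cite{DKM} used biased Gaussian halfspaces to prove lower bounds for label queries.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $r=\lceil L^2\rceil$. Since $d\ge CL^8$, a random choice gives a set $W$ of $\lceil e^{L^2}\rceil$ unit vectors with pairwise inner products at most $1/(rL)$. Choose $s$ with $\pr[N(0,1)\ge s]=4\eps$, and let $q=e^{-s^2/2}$. Then $s^2\le2L$ and $4\eps\le q=O(\eps\sqrt L)$. The targets have positive regions $P_u=\{x:u\cdot x\ge s\}$ for $u\in W$.

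The sum of $r$ distinct vectors of $W$ has squared norm at most $r(1+1/L)$. A point therefore lies in all $r$ of their regions with probability at most
$$\exp\left(-\frac{rs^2}{2(1+1/L)}\right)\le(eq)^r .$$
Let $k=\lfloor r/(e^3q)\rfloor\le r/\eps$. Take any $k$ targets, and let $X$ count those that are positive at $x$. Then $\pr_D[X\ge r]\le\binom kr(eq)^r\le e^{-r}$. Under any filter of mass at least $e^{-L^2/2}$, the mean of $X$ is at most $r+ke^{-r+L^2/2}\le r+1$ for small $\eps$. So for each such filter, fewer than $k$ targets have filtered positive mass above $(r+1)/k=O(\eps\sqrt L)$. Call these targets exceptional for the filter.

Fix the randomness of the algorithm, including any unlabeled points, and answer each query as if all labels were $-1$. If the filter has mass below $e^{-L^2/2}$, any answer is valid. Otherwise this answer is valid for every target that is not exceptional for the filter.

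Let $P$ be the positive region of the resulting hypothesis. If it has error at most $\eps$ for $u$, then $D(P\cap P_u)\ge3\eps$ and $D(P\setminus P_u)\le\eps$. So $u$ is exceptional for the filter $\mathbf 1_P$. Thus, for all but $(e^{L^2/2}+1)k=o(|W|)$ targets, all the answers are valid and the algorithm fails. Let the oracle give the all-negative answer whenever it is valid, and the exact answer otherwise. Averaging over the randomness and over $u\in W$ completes the proof.
\end{proof}

\end{document}
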